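# On the Stability Condition of Vector Wireless Networked Control Systems under State-Dependent Scheduling with Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ linear plants whose control packets share one slotted wireless channel with independent losses. Each packet carries one input vector, and a plant that misses its packet applies zero input. Deng, Tan and Wong characterized mean-square stabilizability for scalar plants with a common sampling period, under schedules that make deliveries i.i.d. We allow vector plants, different sampling periods, and all causal policies based on states and acknowledgments. It is necessary that each plant be stabilizable when it has the channel to itself. We prove that this becomes sufficient, for every $N$, if each plant of order $n$ has a margin of a factor $en$ in its per-frame dropout rate. The linear order is optimal: for certain identical single-input plants with one slot per frame, a margin proportional to $n$ is necessary when $N$ is large. No margin is needed if the unstable modes are fully actuated or the poles satisfy explicit separation conditions, and in these cases we obtain closed-form necessary and sufficient conditions. For the remaining cases we give an exact criterion that is not in closed form.

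## I. Introduction

In a wireless networked control system (WNCS), several feedback loops compete for an unreliable channel. The losses seen by each loop depend on the scheduler, so stability is a property of the control policy and the scheduling policy together.

Deng, Tan and Wong [1] studied this joint design for scalar plants. For a common sampling period, and for schedules under which each plant's deliveries are i.i.d. across frames, they characterized stabilizability by $2^N$ inequalities. These inequalities bound the number of identical unstable plants that a channel can support. For different sampling periods they gave a sufficient condition. They left vector plants and general scheduling policies open.

History-dependent scheduling has been analyzed in models where a single delivery resets a sub-system. In remote estimation, Wu et al. [2] give a link-by-link necessary condition and a stronger sufficient one. Liu et al. [3] give an exact condition for Markov channels whose statistics are common to all sensors. Pang et al. [4] place a whole deadbeat input sequence in each packet and obtain a sufficient condition, which is exact for identical links. For vector plants without such packets, [5] and [6] design periodic schedules. The critical dropout rate of a single plant is studied in [7]–[9].

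In the actuation model of [1], a plant with fewer inputs than unstable modes needs several deliveries that are planned together, and one loss can spoil the plan. A deadbeat controller releases the channel early but may have an unbounded second moment. A mean-square optimal controller may never release the channel. We are not aware of an earlier result that determines what sharing costs for such plants.

We assume that the controllers and the scheduler see the sampled states and the acknowledgments. Our contributions, summarized in Table I, are as follows.

- For vector plants with any sampling periods, sharing lowers the tolerable per-frame dropout rate of a plant of order $n$ by a factor less than $en$. This factor does not depend on $N$ or on the other plants (Theorem 1).
- For several explicit classes the factor is 1, and stabilizability is equivalent to $N$ decoupled inequalities (Corollaries 1–3). These classes contain all scalar plants, and also single-input plants with any number of suitably spread unstable poles.
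- The decoupled condition is not sufficient in general. For some identical single-input plants with one slot per frame and large $N$, the factor exceeds $(n+3)/(2e^2)$ under every policy (Theorem 2).
- For all plants in our model, stabilizability is equivalent to a family of tests on weighted geometric means of the state norms (Theorem 3).

**Table I. Main results.** The symbols are defined in Sections II–IV.

| Plants | Condition | Status |
|---|---|---|
| General | $q_i<q^i_{\rm ded}$ | necessary |
| General | $q_i\le q^i_{\rm ded}/(en_i)$ | sufficient; optimal order in $n_i$ |
| Unstable modes fully actuated | $(1-p_i)e^{2\alpha^i_{\max}\Delta}<1$ | exact |
| Single input, with (16) | $(1-p_i)e^{2\Delta\operatorname{tr}A_i}<1$ | exact |

Several ideas in the proofs have precedents. Faster modes receive priority in [10], and [11] divides a channel among modes according to acknowledgments. Moments of general order under unreliable actuation appear in [12]. Our use of Hölder's inequality is a change of measure of the kind in [13]. Lemma 3 is in the spirit of Blackwell's approachability theorem [14] and of Lyapunov methods for queue overflow [15].

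Section II gives the model and Section III the main theorem. Sections IV–VI treat special cases, Section VII gives the exact criterion, Section VIII gives examples, and Section IX concludes. We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and $A'$ for the transpose. The letter $C$ denotes finite constants that do not depend on time or on the initial state.

## II. System Model

**Sub-System Dynamics.** Time is divided into slots of length $\Delta$. Plant $i\in[N]$ obeys $\dot x=A_ix+B_iu$ with $x\in\mathbb R^{n_i}$. Starting at time 0, it is sampled every $h_i$ slots, which form one of its *frames*.

At the start of frame $k$, controller $i$ reads $x_k^i$ and creates a packet holding one input vector $u_k^i$. Let $\gamma_k^i=1$ if this packet is delivered within the frame, and $\gamma_k^i=0$ otherwise. As in [1],

$$x^i_{k+1}=\bar A_ix^i_k+\gamma^i_{k-1}\bar B_iu^i_{k-1},\qquad k\ge1,\tag{1}$$

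where $\bar A_i=e^{A_ih_i\Delta}$ and $\bar B_i=\int_0^{h_i\Delta}e^{A_is}B_i\,ds$.

We assume that $(\bar A_i,\bar B_i)$ is controllable and that all poles (eigenvalues of $A_i$) have nonnegative real parts. Stable modes can be discarded, because the inputs we construct decay exponentially in mean square. A mode is *unstable* if its real part is positive, and *marginal* if its real part is zero.

**Wireless Channel and Scheduler.** At most one packet is sent per slot. A transmission to plant $i$ succeeds with probability $p_i\in(0,1]$, independently of the past, and is acknowledged within the slot. If plant $i$ may use every slot, its per-frame dropout rate is

$$q_i=(1-p_i)^{h_i}.\tag{2}$$

A *big frame* consists of $H=\operatorname{lcm}(h_1,\dots,h_N)$ slots.

**Design Spaces.** Inputs and scheduling decisions may be any causal, possibly randomized, functions of the sampled states, past inputs and acknowledgments. In [1] only the scheduler uses the acknowledgments. Here the controllers may use them too, although Section IV shows that scalar plants do not need this.

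Consequently $z_k^i:=x_{k+1}^i$ is known at the start of frame $k$, and

$$z^i_{k+1}=\bar A_iz^i_k+\gamma^i_k\bar B_iu^i_k.\tag{3}$$

The WNCS is *stabilizable* if some policy gives $\mathbb E|x_k^i|^2\to0$ for all $i$ and all initial conditions.

## III. Stability Analysis

We first treat one plant on a dedicated channel. We then show how to drive it exactly to zero while other modes wait, and finally apply this to the WNCS.

### A. Maximum Dropout Rate on a Dedicated Channel

Let $(A,B)$ be a controllable pair of order $n$ whose eigenvalues have modulus at least 1. Each $A$-invariant subspace $W\ne\mathbb R^n$, including $W=\{0\}$, induces a controllable *quotient* pair $(A_W,B_W)$ on $\mathbb R^n/W$.

Let $n_W$ be the order of this pair, let $m_W=\operatorname{rank}B_W$, and put $\nu_W=n_W/m_W\in[1,n]$. Let $\bar\lambda_W$ and $\underline\lambda_W$ be the geometric mean and the minimum of the eigenvalue moduli of $A_W$. These quantities take finitely many values. Define

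$$q_{\rm ded}=\min_W\bar\lambda_W^{-2\nu_W},\qquad r(a)=\max_W a^{1/\nu_W}\bar\lambda_W^2,\quad a\in[0,1].\tag{4}$$

Then $r(a)<1$ if and only if $a<q_{\rm ded}$. For a gain $L$, put

$$\mathcal L_{a,L}(P)=aA'PA+(1-a)(A+BL)'P(A+BL).\tag{5}$$

For $P>0$, let $\mathcal R_a(P)$ be the minimum of (5) over $L$ in the semidefinite order.

**Lemma 1.** *(a) For $P>0$, $\det\mathcal R_a(P)=a^{\operatorname{rank}B}(\det A)^2\det P$.*

*(b) For every $r>r(a)$ there are $P>0$ and $L$ with $\mathcal L_{a,L}(P)\le rP$.*

*Proof:* See Appendix A. ∎

By (b), a single plant is stabilizable when its dropout rate is below $q_{\rm ded}$. For $B$ of rank one or full row rank, this is the classical threshold of [7]–[9]. Lemma 1 is only a tool here, and we do not count it among our contributions.

### B. Resetting One Plant While Other Modes Wait

Consider

$$y_{k+1}=Ay_k+\gamma_kBu_k,\qquad k\ge0,\tag{6}$$

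where the $\gamma_k$ are i.i.d. with $\mathbb P(\gamma_k=0)=q$. A policy is *linear* if $u_k$ is linear in $y_0$, with coefficients that depend on $\gamma_0,\dots,\gamma_{k-1}$.

A number $\mu\ge1$ will bound the per-frame growth of the waiting modes. Call $\mu$ *tolerable* if, for every $\theta\in[0,1]$ and all sufficiently large $T$, some linear policy satisfies

$$\mu^{2(1-\theta)T}\,\mathbb E\big[|y_T|^{2\theta}\mathbf 1\{y_T\ne0\}\big]\le\tfrac12\qquad\text{whenever }|y_0|=1.\tag{7}$$

The policy may depend on $\theta$ and $T$. Define

$$c(\nu)=\frac{\nu^\nu}{(\nu-1)^{\nu-1}}\quad(\nu>1),\qquad c(1)=1.\tag{8}$$

This function is increasing and satisfies $\nu\le c(\nu)<e\nu$. Also $c(\nu)\le2^\nu$, because $\nu^{-1}\log_2c(\nu)$ is the binary entropy of $1/\nu$.

**Lemma 2.** *Suppose that $q<q_{\rm ded}$, and let $\nu=\max_W\nu_W$.*

*(a) Every $\mu\ge1$ with $c(\nu)q\mu^{2\nu}<1$ is tolerable.*

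*(b) Some $\mu>1$ is tolerable.*

*Proof:* See Appendix B. ∎

In part (a), the moment of order $2\theta$ is controlled by a gain designed for a fictitious better channel. This channel is the true one at $\theta=1$ and becomes perfect as $\theta\to0$.

The next lemma combines policies designed for different weights. Let $\Sigma_M$ be the probability simplex in $\mathbb R^M$. For nonnegative vectors, write $\xi G$ for the coordinatewise product, $\xi^\theta=\prod_l\xi_l^{\theta_l}$ with $0^0=1$, and $\|G\|_\epsilon=(\sum_lG_l^\epsilon)^{1/\epsilon}$.

**Lemma 3.** *For each $\theta\in\Sigma_M$, let $\mathcal F_\theta$ be a family of random vectors in a bounded box $[0,\Gamma_\theta]^M$ with $\sup_{\xi\in\mathcal F_\theta}\mathbb E\xi^\theta<1$. Then there are $\epsilon>0$, $\beta<1$ and a finite set $\Theta\subset\Sigma_M$ with the following property. For each $G\in[0,\infty)^M$, some $\theta\in\Theta$ satisfies*

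$$\mathbb E\|\xi G\|_\epsilon\le\beta\|G\|_\epsilon\qquad\text{for all }\xi\in\mathcal F_\theta.$$

*Proof:* See Appendix C. ∎

**Lemma 4.** *Let $\mu$ be tolerable and let $d$ be a positive integer. There are constants $C$ and $\eta>1$ such that the following holds for all $R>0$ and $|y_0|\le R$. There are a policy, an almost surely finite stopping time $\tau$ divisible by $d$ with $y_\tau=0$, and random numbers $\ell_0=R,\ell_1,\dots,\ell_\tau$, such that*

$$\ell_{k+1}\ge\mu\ell_k\ \text{ and }\ |y_k|+|u_k|\le C\ell_k\quad(k<\tau),\qquad \mathbb E\sum_{k=0}^{\tau}\eta^k\ell_k^2\le CR^2.\tag{9}$$

*Proof:* See Appendix D. ∎

### C. Stability Condition of the WNCS

Define

$$q_{\rm sh}=\min\Big\{q_{\rm ded},\ \min_{W:\ \underline\lambda_W>1}\frac{\underline\lambda_W^{-2\nu_W}}{c(\nu_W)}\Big\},\tag{10}$$

where an empty minimum is $+\infty$. Write $q^i_{\rm ded}$ and $q^i_{\rm sh}$ for the values of the pair $(\bar A_i,\bar B_i)$. Both depend on plant $i$ alone.

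**Theorem 1.** *Consider the WNCS of Section II, with any $N$ and any sampling periods. It is stabilizable only if*

$$q_i<q^i_{\rm ded}\qquad\text{for all }i\in[N].\tag{11}$$

*It is stabilizable, with exponential mean-square decay, if*

$$q_i<q^i_{\rm sh}\qquad\text{for all }i\in[N].\tag{12}$$

*Moreover, $q^i_{\rm sh}\ge q^i_{\rm ded}/c(n_i)>q^i_{\rm ded}/(en_i)$.*

*Proof:* The last claim follows from $\underline\lambda_W\le\bar\lambda_W$ and $\nu_W\le n_i$.

**"If" Part.** Use the spectral decomposition of $A_i$ to split $z^i$ into components, one for each distinct real part $\alpha$ of its poles. Sort all pairs $(i,\alpha)$ by nonincreasing $\alpha$. The policy runs one *stage* for each pair, in this order, and each stage consists of whole big frames. We maintain the property that, at the start of a stage, the components of all earlier stages are zero.

In stage $(i,\alpha)$, only plant $i$ is served, and it may use every slot. Let $y$ collect the components of $z^i$ with real part at least $\alpha$. Then $y$ obeys (6) with $q=q_i$ and a quotient $(A,B)$ of $(\bar A_i,\bar B_i)$. Quotients of $(A,B)$ are also quotients of $(\bar A_i,\bar B_i)$, so Lemma 2 applies.

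Let $\alpha'\le\alpha$ be the real part belonging to the next stage, with $\alpha'=0$ if there is none. Put $\lambda=e^{\alpha h_i\Delta}$ and $\lambda'=e^{\alpha'h_i\Delta}$. We claim that some $\mu>\lambda'$ is tolerable.

If $\lambda'=1$, this is Lemma 2(b). Otherwise, take a quotient $W$ of $(A,B)$ that attains $\nu=\max_W\nu_W$. Since $\underline\lambda_W\ge\lambda\ge\lambda'>1$, condition (12) gives

$$c(\nu)\,q_i\,(\lambda')^{2\nu}<1.\tag{13}$$

Lemma 2(a) then applies to any $\mu$ slightly above $\lambda'$.

Let $R$ be the norm of the stacked state $(z^1,\dots,z^N)$ at the start of the stage. If $R=0$, nothing remains to be done. Otherwise, run the policy of Lemma 4 with $d=H/h_i$. At time $\tau$ we have $y=0$. The earlier components of the other plants receive no input and stay zero, so the stated property is preserved.

It remains to bound the components of later stages. Fix $\mu_0\in(\lambda',\mu)$. Over $k$ frames of plant $i$, these components grow in open loop by at most $C\mu_0^k$, and only the inputs of plant $i$ can drive them. By (9), their sampled norms in frame $k$ of the stage, and at its end for $k=\tau$, are at most

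$$C\mu_0^kR+C\sum_{j<k}\mu_0^{k-j}\ell_j\le C\ell_k\sum_{j\ge0}(\mu_0/\mu)^j\le C\ell_k.$$

Thus the whole state is bounded by $C\ell_k$ throughout the stage, including its end. Apply the last inequality of (9) conditionally at the start of each stage. There are finitely many stages, and the state is zero after the last one. Hence, for some $\eta_0>1$,

$$\sum_{i}\sum_{k\ge1}\eta_0^{kh_i}\,\mathbb E|z_k^i|^2\le C\sum_i|z_1^i|^2.\tag{14}$$

**"Only If" Part.** Suppose that $q_i\ge q^i_{\rm ded}$. Then some quotient of plant $i$ has $q_i^{m_W}(\det A_W)^2\ge1$. Let $y_k$ be the image of $z_k^i$ in this quotient, and let $\mathcal R$ be its map $\mathcal R_{q_i}$.

Under any policy, given the history at the start of frame $k$ and the input $u_k^i$, the packet is undelivered with probability at least $q_i$. Therefore, for $P>0$,

$$\mathbb E[y_{k+1}'Py_{k+1}]\ge\mathbb E[y_k'\mathcal R(P)y_k].$$

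By Lemma 1(a), the iterates $P_k=\mathcal R^k(I)$ are positive definite and have determinant at least 1. Iterating the inequality gives $\mathbb E|y_{k+1}|^2\ge y_1'P_ky_1$. Summed over an orthonormal basis of initial states, the right side is $\operatorname{tr}P_k\ge n_W$. So the second moment fails to converge to zero for at least one of these initial states. ∎

The thresholds in Theorem 1 are independent of $N$, but the constants in (14) are not.

The policy can also be made to tolerate additive disturbances that have bounded second moments and are independent of the channel. By (14), a fixed number of big frames halves the root-mean-square state. Restart the policy after each such interval, and drive it in between by the disturbance-free model. The disturbances add a bounded amount per interval, so the second moment stays bounded.

The same proof gives an exact condition when the poles of the plants are well separated.

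**Corollary 1.** *List the distinct positive real parts of the poles of each plant, and merge the $N$ lists, keeping repetitions. Suppose that any two entries differ by at least $\ln2/(2\Delta\min_ih_i)$. Then the WNCS is stabilizable if and only if (11) holds.*

*Proof:* Beyond (11), condition (12) was used only to obtain (13) when $\lambda'>1$. In that case the hypothesis gives $2(\lambda')^2\le\lambda^2$. Therefore

$$c(\nu)q_i(\lambda')^{2\nu}\le q_i\lambda^{2\nu}\le q_i\bar\lambda_W^{2\nu_W}<1.\qquad∎$$

## IV. The Fully Actuated Case

Say that the unstable modes of plant $i$ are *fully actuated* if $\bar B_i$ has full row rank after the marginal modes are factored out. This covers scalar plants. It also covers single-input plants with one unstable pole and any number of marginal poles. Let $\alpha^i_{\max}$ be the largest real part of a pole of plant $i$.

**Corollary 2.** *If the unstable modes of every plant are fully actuated, then the WNCS is stabilizable if and only if*

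$$(1-p_i)\,e^{2\alpha^i_{\max}\Delta}<1\qquad\text{for all }i\in[N].\tag{15}$$

*Proof:* Every quotient with $\underline\lambda_W>1$ has $\nu_W=1$, so $q_{\rm sh}=q_{\rm ded}$.

Let $\rho$ be the spectral radius of $\bar A_i$. A quotient with $j$ unstable eigenvalues has $m_W\ge j$ and $|\det A_W|\le\rho^j$. Thus $\bar\lambda_W^{2\nu_W}=|\det A_W|^{2/m_W}\le\rho^2$. Equality holds for the quotient that keeps exactly the eigenvalues of modulus $\rho$. Hence $q_{\rm ded}=\rho^{-2}$, and (11) becomes (15). ∎

For scalar plants, (15) is sufficient even if the controllers receive no acknowledgments. Order the plants so that $A_1\ge\dots\ge A_N$, and use $u_k^i=-\bar A_i^2x_k^i/\bar B_i$. After waiting $\max_ih_i$ slots, serve the plants in this order, each until its first delivery.

By (1), a delivery in frame $k$ gives $x^i_{k+2}=0$. The delivery slot $T_i$ is a constant plus a sum of independent geometric variables with parameters $p_1,\dots,p_i$. By (15) and the ordering, $\mathbb Ee^{2A_i\Delta T_i}<\infty$, and dominated convergence gives stability.

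So in the model of [1], removing the i.i.d. restriction replaces the $2^N$ coupled inequalities by (15), for equal or unequal sampling periods.

## V. The Single-Input Case

For a single-input plant with state matrix $A$ and period $h$, let $\alpha_1\ge\dots\ge\alpha_n\ge0$ be the real parts of its poles, counted with multiplicity. Consider the condition

$$2h\Delta\,(\operatorname{tr}A-j\alpha_j)\ge\ln c(j)\qquad\text{for every }j\text{ with }\alpha_j>0.\tag{16}$$

**Corollary 3.** *If every plant has a single input and satisfies (16), then the WNCS is stabilizable if and only if*

$$(1-p_i)\,e^{2\Delta\operatorname{tr}A_i}<1\qquad\text{for all }i\in[N].\tag{17}$$

*Proof:* Here $\nu_W=n_W$, so $q_{\rm ded}=e^{-2h\Delta\operatorname{tr}A}$. A quotient of order $j$ has $\underline\lambda_W\le e^{\alpha_jh\Delta}$. Hence (16) gives $q_{\rm sh}=q_{\rm ded}$, and Theorem 1 applies. ∎

Unlike Corollary 1, this result allows identical plants. The inequality in (16) always holds for $j=1$. If the unstable poles do not all have the same real part, then $\operatorname{tr}A>j\alpha_j$ for every relevant $j$. In that case (16) holds for all $h$ above a threshold that depends on neither $N$ nor the $p_i$. For a second-order plant with two unstable poles, (16) reads $h\Delta(\alpha_1-\alpha_2)\ge\ln2$.

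## VI. The Symmetric-Structure Case

The corollaries might suggest that (11) is always sufficient. We now show that it is not, and that the factor in Theorem 1 has the right order.

**Theorem 2.** *Consider $N$ identical single-input plants of order $n\ge2$ whose only pole is $\alpha>0$, with $h_i=1$ and $p_i=p$. Put $q=1-p$, $\lambda=e^{\alpha\Delta}$ and $m=\lfloor n/2\rfloor+1$. If*

$$q\sum_{j=1}^mp^{j-1}\lambda^{2j}>1,\tag{18}$$

*then the WNCS is not stabilizable for any sufficiently large $N$.*

*In particular, if $\lambda^2=1+1/m$, then $q_{\rm ded}>e^{-2}$, while (18) holds for every $q>2/(n+3)$.*

*Proof:* See Appendix E. ∎

Thus the smallest margin that works for all plants of order $n$, all periods and all $N$ lies between $(n+3)/(2e^2)$ and $en$.

Condition (11) is already insufficient for $n=2$, for every $\lambda>1$. Indeed, at $q=q_{\rm ded}=\lambda^{-4}$ the left side of (18) equals $1+\lambda^{-2}-\lambda^{-4}>1$, so (18) also holds for slightly smaller $q$.

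## VII. An Exact Criterion for General Plants

The proof of Theorem 2 shows that no policy can reduce a certain geometric mean of the state norms. Obstructions of this kind are the only ones.

Let $Z_t=(Z_t^1,\dots,Z_t^N)$ be the stacked state (3) after $t$ big frames. For $\theta\in\Sigma_N$, define

$$J_T(\theta)=\sup_{|Z_0^1|=\dots=|Z_0^N|=1}\ \inf_{\text{policies}}\ \mathbb E\prod_{i=1}^N|Z_T^i|^{2\theta_i}.\tag{19}$$

**Theorem 3.** *The WNCS of Section II is stabilizable if and only if, for every $\theta\in\Sigma_N$, there is a $T$ with $J_T(\theta)<1$.*

*Proof:* A *tree* is a finite-horizon policy that lists inputs and scheduling decisions as deterministic functions of the acknowledgments. For a fixed initial state, every finite-horizon policy is a mixture of trees, so some tree does at least as well. For a fixed tree, the costs used below are continuous in the initial state.

**"If" Part.** Fix $\theta$, a horizon $T$ with $J_T(\theta)<1$, and $b\in(J_T(\theta),1)$. By compactness, finitely many trees suffice to achieve a cost below $b$ from every initial state in (19). Let $\mathcal F_\theta$ consist of the resulting random vectors $(|Z_T^i|^2)_{i\in[N]}$. These families satisfy the hypothesis of Lemma 3.

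From a general state, put $G=(|Z^i|^2)_{i\in[N]}$ and choose $\theta$ by Lemma 3. Normalize each $Z^i$, using any unit vector if $Z^i=0$. Run the corresponding tree with the inputs of plant $i$ multiplied by $|Z^i|$, and repeat.

Then $\mathbb E\|G\|_\epsilon$ decays geometrically in the number of trees executed. Only finitely many trees are used, so their lengths and the growth within each are bounded. Hence $\mathbb E|Z_t|^2$ decays exponentially, and so do the second moments of the intermediate samples.

**"Only If" Part.** From each unit vector $Z_0$, some tree gives $\mathbb E|Z_T|^2<1/2$, where $T$ may depend on $Z_0$. Compactness, scaling and repetition as above give a policy with $\mathbb E|Z_t|^2\le C\beta^t|Z_0|^2$ for some $\beta<1$. Since $\prod_i|Z_t^i|^{2\theta_i}\le|Z_t|^2$, we get $J_T(\theta)\le CN\beta^T<1$ for large $T$. ∎

We have no bound on the horizon $T$, so Theorem 3 is not a finite algorithm.

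## VIII. Examples

The following values come directly from the formulas above.

**Scalar Plants.** For $A_i=1$, $\Delta=0.1$ and $p_i=0.3$, it is reported in [1] that two plants cannot be stabilized by i.i.d. scheduling for any $h\le10$. Since $0.7e^{0.2}<0.86$, Corollary 2 shows that any number of them can be stabilized, with any sampling periods.

**Two Distinct Poles.** Take single-input plants with poles 10 and 2, with $\Delta=0.01$ and $h_i\ge9$. Then $h_i\Delta(\alpha_1-\alpha_2)\ge0.72>\ln2$. For every $N$, the WNCS is stabilizable exactly when each $p_i$ exceeds $1-e^{-0.24}\approx0.213$.

**A Repeated Pole.** In Theorem 2, take $n=2$ and $\lambda^2=3/2$. One plant is stabilizable exactly when $q<4/9$. Any number of plants can be stabilized when $q<1/9$. When $q>1/3$, a sufficiently large number cannot.

## IX. Conclusion

With states and acknowledgments available for control and scheduling, sharing a memoryless lossy channel reduces the tolerable per-frame dropout rate of a plant by a factor at most linear in its order, however many plants are present. This order is optimal, and for several explicit classes there is no reduction.

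Three questions remain open. We have no general closed form when some $q_i$ lies between $q^i_{\rm sh}$ and $q^i_{\rm ded}$, which can occur for identical plants with one unstable complex pair. We do not know the best constant in the linear factor. Finally, we have not treated vector plants whose controllers lack acknowledgments, or deadlines longer than one frame.

## References

[1] L. Deng, C. Tan, and W. S. Wong, "On stability condition of wireless networked control systems under joint design of control policy and network scheduling policy," arXiv:1811.04216, 2018.

[2] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[3] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," *IEEE Trans. Autom. Control*, vol. 68, no. 7, 2023.

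[4] G. Pang, K. Huang, D. E. Quevedo, B. Vucetic, Y. Li, and W. Liu, "Deep reinforcement learning for wireless scheduling in distributed networked control," arXiv:2109.12562, 2021.

[5] A. Kundu and D. E. Quevedo, "Design of periodic scheduling and control for networked systems under random data loss," arXiv:2010.08447, 2020.

[6] A. Dasgupta, "Stabilizing scheduling logic for networked control systems under limited capacity and lossy communication networks," arXiv:2502.03859, 2025.

[7] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[8] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, 2005.

[9] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, 2007.

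[10] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: Vector systems," arXiv:cs/0610146, 2006.

[11] L. Xu, Y. Mo, and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

[12] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187, 2017.

[13] R. Atar, K. Chowdhary, and P. Dupuis, "Robust bounds on risk-sensitive functionals via Rényi divergence," *SIAM/ASA J. Uncertain. Quantif.*, vol. 3, 2015.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[15] V. J. Venkataramanan and X. Lin, "On wireless scheduling algorithms for minimizing the queue-overflow probability," *IEEE/ACM Trans. Netw.*, vol. 18, no. 3, 2010.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, Ch. 2.

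[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix

### A. Proof of Lemma 1

(a) Let $E$ be the orthogonal projector onto the range of $P^{1/2}B$. Least squares gives

$$\mathcal R_a(P)=A'P^{1/2}\big(I-(1-a)E\big)P^{1/2}A.$$

The middle factor has determinant $a^{\operatorname{rank}B}$. The formula also shows that $\mathcal R_a$ is continuous on positive definite matrices.

(b) For $\varepsilon>0$, consider the nonempty compact convex set of symmetric matrices with $\operatorname{tr}P=1$ and $P\ge\varepsilon I/(\|A\|^2+n\varepsilon)$. Since $0\le\mathcal R_a(P)\le A'PA$, the map $P\mapsto\mathcal R_a(P)+\varepsilon I$, normalized to trace 1, sends this set into itself. Brouwer's theorem gives $P_\varepsilon>0$ and $r_\varepsilon$ with

$$\mathcal R_a(P_\varepsilon)+\varepsilon I=r_\varepsilon P_\varepsilon.$$

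If some $r_\varepsilon\le r$, we are done. Otherwise, let $P$ be a limit point of $P_\varepsilon$ as $\varepsilon\to0$. Then $P\ge0$, $\operatorname{tr}P=1$, and $\mathcal L_{a,L}(P)\ge rP$ for every $L$.

Taking $L=0$ gives $A'PA\ge rP$. So $W=\ker P$ satisfies $A^{-1}W\subset W$, and it is therefore $A$-invariant. The form $P$ induces a positive definite form $P_W$ on $\mathbb R^n/W$.

Now take $L$ to be the minimizing gain of the quotient pair, composed with the quotient map. This gives $\mathcal R_a(P_W)\ge rP_W$ for that pair. By (a), $a^{m_W}\bar\lambda_W^{2n_W}\ge r^{n_W}$, which contradicts $r>r(a)$. ∎

### B. Proof of Lemma 2

Fix $r_0\in(r(q),1)$.

(a) We first choose $\sigma\ge1$ such that

$$\kappa:=(q\sigma+1-q)\,\sigma^{-1/\nu}<\mu^{-2}.$$

If $\nu>1$ and $q>0$, take $\sigma=1/(q(\nu-1))$. This exceeds 1 because $q\nu\le qc(\nu)<1$, and it gives $\kappa^\nu\le(q\sigma+1)^\nu/\sigma=c(\nu)q$. If $\nu=1$ or $q=0$, any sufficiently large $\sigma$ works.

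*Case $0<\theta\le1$.* Put $a=q\sigma^{-(1-\theta)/\theta}\le q$. By (4), $r(a)\le r(q)\sigma^{-(1-\theta)/(\theta\nu)}$. Lemma 1(b) gives a gain $L$ and a positive definite form $V(y)=y'Py$ with

$$aV_0+(1-a)V_1\le r_0\,\sigma^{-(1-\theta)/(\theta\nu)}V(y),$$

where $V_0=V(Ay)$ and $V_1=V((A+BL)y)$. Since $q=(q\sigma)^{1-\theta}a^\theta$ and $1-q\le1-a$, Hölder's inequality yields

$$
\begin{aligned}
qV_0^\theta+(1-q)V_1^\theta
&\le(q\sigma+1-q)^{1-\theta}\big(aV_0+(1-q)V_1\big)^\theta\\
&\le\kappa^{1-\theta}r_0^\theta\,V(y)^\theta.
\end{aligned}
$$

Under $u_k=Ly_k$, the left side of (7) is therefore at most $C_\theta[(\kappa\mu^2)^{1-\theta}r_0^\theta]^T$, which tends to zero.

*Case $\theta=0$.* We claim that there is a constant $b$ with the following property. For each $T$, some linear policy gives $y_T=0$ on every loss pattern with fewer than $T/\nu-b$ losses.

Put $D=2\|A\|^2$, so that $r(a)<Da^{1/\nu}$ for $0<a<1$. Let $\chi(a)$ be the infimum of all $t$ for which some $P$ and $L$ satisfy

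$$I\le P\le tI,\qquad\mathcal L_{a,L}(P)\le Da^{1/\nu}P.$$

By Lemma 1(b), $\chi(a)$ is finite. Since $\nu$ is rational, $\chi$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [16]. Applied in the variable $1/a$, this gives a constant $b$ with $\chi(a)\le a^{-b}$ for all small $a$.

Fix $T$ and $y_0$. Choose $P$ and $L$ with $t\le2a^{-b}$, and apply the gain $L$ on a channel with dropout rate $a$. A pattern $\omega$ with $F$ losses has probability at least $a^F(1-a)^T$, so

$$a^F(1-a)^T|y_T(\omega)|^2\le2a^{-b}(Da^{1/\nu})^T|y_0|^2.$$

As $a\to0$, it follows that $y_T(\omega)\to0$ simultaneously for all patterns with $F<T/\nu-b$.

The list of these terminal states is an affine function of finitely many inputs, one for each history of length less than $T$. The range of an affine map is closed, so it contains zero. Choose such inputs for each vector in a basis of initial states, and extend linearly. This proves the claim.

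On the true channel, Markov's inequality applied to $\sigma^F$ gives

$$\mathbb P(y_T\ne0)\le\mathbb P(F\ge T/\nu-b)\le\sigma^b\kappa^T.$$

Hence (7) holds for all large $T$.

(b) Choose a deadbeat gain $L_0$, so that $(A+BL_0)^n=0$. By Lemma 1(b), choose $P>0$ and $L$ with $\mathcal L_{q,L}(P)\le r_0P$. Alternate $n$ frames of $L_0$ with $K$ frames of $L$.

For large $K$, each cycle at least halves $\mathbb E[y'Py]$. Each cycle also sends the state permanently to zero with conditional probability at least $(1-q)^n>0$. So for some $\beta\in(0,1)$ and all $|y_0|=1$, both $\mathbb E|y_T|^2$ and $\mathbb P(y_T\ne0)$ are at most $C\beta^T$.

By Hölder's inequality, the expectation in (7) is at most $C\beta^T$ for every $\theta$. Any $\mu$ with $1<\mu^2<1/\beta$ is therefore tolerable. ∎

### C. Proof of Lemma 3

Assume without loss of generality that $\Gamma_\theta\ge1$. For $\xi\in\mathcal F_\theta$, put $\tilde\xi_l=\max\{\xi_l,\delta_\theta\}$, where $0<\delta_\theta\le1$. If $\theta_*$ is the smallest positive coordinate of $\theta$, then

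$$\tilde\xi^\theta\le\xi^\theta+\Gamma_\theta\,\delta_\theta^{\theta_*}.$$

Choose $\delta_\theta$ so small that $\sup_{\xi\in\mathcal F_\theta}\mathbb E\tilde\xi^\theta<1$, and put $D_\theta=\ln(\Gamma_\theta/\delta_\theta)$.

For $\phi\in\Sigma_M$ we have $\tilde\xi^\phi\le e^{D_\theta\|\phi-\theta\|_1}\tilde\xi^\theta$. So there are $\beta_\theta<1$ and a neighborhood of $\theta$ on which $\mathbb E\tilde\xi^\phi\le\beta_\theta$ for all $\xi\in\mathcal F_\theta$. Finitely many of these neighborhoods cover $\Sigma_M$. Let $\Theta$ be the set of their centers.

The case $G=0$ is trivial. For $G\ne0$, put $\phi_l=G_l^\epsilon/\sum_jG_j^\epsilon$, and choose $\theta\in\Theta$ whose neighborhood contains $\phi$.

Hoeffding's lemma [17] states that $\mathbb Ee^{\epsilon X}\le e^{\epsilon\mathbb EX+\epsilon^2D^2/8}$ when $X$ lies in an interval of length $D$. For each realization of $\xi$, apply it to the values $\ln\tilde\xi_l$ with probabilities $\phi_l$. This gives

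$$\frac{\|\xi G\|_\epsilon}{\|G\|_\epsilon}\le\Big(\sum_l\phi_l\tilde\xi_l^{\,\epsilon}\Big)^{1/\epsilon}\le e^{\epsilon D_\theta^2/8}\,\tilde\xi^\phi.$$

Take expectations. The set $\Theta$ does not depend on $\epsilon$, so $\beta=\max_{\theta\in\Theta}\beta_\theta e^{\epsilon D_\theta^2/8}$ is less than 1 for small $\epsilon$. ∎

### D. Proof of Lemma 4

For each weight $(\theta,1-\theta)$, choose a horizon $T$ divisible by $d$ and a linear policy satisfying (7). Apply Lemma 3 to the families

$$\Big\{\big(|y_T|^2,\ \mu^{2T}\mathbf 1\{y_T\ne0\}\big):\ |y_0|=1\Big\}.$$

This yields $\epsilon$, $\beta$ and finitely many policies, with horizons at most some $T^*$. Choose $\Lambda\ge1$ such that

$$\beta':=\beta(1+\Lambda^{-2\epsilon})^{1/\epsilon}<1.$$

We operate in blocks, starting with $\ell=R$. At the start of a block, put $G=(|y|^2,\ \ell^2\mathbf 1\{y\ne0\})$. If $y=0$, stop; this defines $\tau$. Otherwise, run the policy that Lemma 3 selects for $G$, and multiply $\ell$ by $\mu$ in each frame. At the end of the block, replace $\ell$ by $\max\{\ell,|y|/\Lambda\}$.

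Before this replacement, linearity shows that $G$ has become $\xi G$ for a member $\xi$ of the selected family. The replacement increases $\|G\|_\epsilon$ by a factor of at most $(1+\Lambda^{-2\epsilon})^{1/\epsilon}$. Let $G^{(j)}$ be the value at the start of block $j\ge0$, taken to be zero after stopping. Then

$$\mathbb E\|G^{(j)}\|_\epsilon\le(\beta')^j\,2^{1/\epsilon}R^2.$$

At the start of every block, $|y|\le\Lambda\ell$. The policies are linear and finite in number. So throughout a block, including its end, $|y_k|$, $|u_k|$ and $\ell_k$ are at most a constant times the starting value of $\ell$. Since $\ell_k$ is nondecreasing, the first two claims of (9) follow.

If block $j$ is executed, its starting value of $\ell^2$ is at most $\|G^{(j)}\|_\epsilon$, and it ends by frame $(j+1)T^*$. Choose $\eta>1$ with $\eta^{T^*}\beta'<1$ and sum over $j$ to obtain the last claim of (9). Finally, $\ell_k\ge R>0$ shows that $\tau$ is almost surely finite. ∎

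### E. Proof of Theorem 2

We fix an arbitrary policy and bound the geometric mean of the state norms from below over an epoch of $T\ge n$ slots. The key step is a quantitative form of the minimum-distance argument for Reed–Solomon codes.

*Coordinates.* Controllable single-input pairs with the same characteristic polynomial are similar. We may therefore assume that $\bar A=\lambda S^{-1}$, where $S$ is unipotent and

$$S^t\bar B=(1,t,\dots,t^{n-1})'.$$

Count time from the start of the epoch, and put $w_t=\bar A^{-t}z_t$ for each plant. A delivery in slot $t$ adds to $w_{t-1}$ a multiple of the unit vector $b_t=S^t\bar B/|S^t\bar B|$. Otherwise $w_t=w_{t-1}$.

Any $n$ of the vectors $S^t\bar B$ with $1\le t\le T$ have a nonzero integer determinant, and each has norm at most $nT^n$. By Hadamard's inequality, each $b_t$ is at distance at least $3\delta$ from the span of any $n-1$ or fewer of the others, where

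$$\delta=\tfrac13(nT^n)^{-n}.$$

*Certificates.* After slot $t$, say that a plant has *certificate* $(j,\varrho)$ if $w_t$ is at distance at least $\varrho$ from every linear combination of fewer than $j$ of the vectors $b_{t+1},\dots,b_T$. Here $0\le j\le m$, and the condition is empty when $j=0$. Each plant starts with $(1,|w_0|)$. A plant that is not scheduled keeps its certificate.

Consider the plant scheduled in slot $t$, with state $w=w_{t-1}$ and certificate $(j,\varrho)$. Call it *critical* if

$$|w+ub_t-v|<\delta\varrho$$

for some scalar $u$ and some combination $v$ of fewer than $j$ of $b_{t+1},\dots,b_T$. We update its certificate in one of three ways.

1. If the plant is not critical, then $(j,\delta\varrho)$ is a certificate after either outcome, by definition.

2. If it is critical and the packet is delivered, then $(j-1,\varrho)$ is a certificate. Indeed, the input accounts for only the one additional vector $b_t$.

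3. If it is critical and the packet is lost, then $(m,\delta\varrho)$ is a certificate.

The third claim is immediate for $j=m$, so let $j<m$ and take $u,v$ as above. The old certificate gives $|w-v|\ge\varrho$, hence $|u|\ge(1-\delta)\varrho$. Suppose that $|w-v'|<\delta\varrho$ for a combination $v'$ of fewer than $m$ of $b_{t+1},\dots,b_T$. Then $|ub_t-v+v'|<2\delta\varrho$.

However, $v-v'$ involves at most $2m-3\le n-1$ vectors, all different from $b_t$. The same norm is therefore at least $3\delta(1-\delta)\varrho\ge2\delta\varrho$, a contradiction.

*Probability that all certificates keep $j\ge1$.* Define $\zeta>0$ by $f(m)=1$, where

$$f(j)=q\sum_{l=1}^jp^{l-1}\zeta^{-l}.$$

By (18), and since $q\sum_{l=1}^mp^{l-1}<1$, we have $\lambda^{-2}<\zeta<1$. Also $f(0)=0$, $0\le f\le1$, and

$$qf(m)+pf(j-1)=\zeta f(j)\qquad(1\le j\le m).$$

Let $\Pi_t=\prod_if(j_i)$, where $j_i$ is the first entry of the certificate of plant $i$ after slot $t$. Only one plant is scheduled per slot, so the update rules give $\mathbb E\Pi_t\ge\zeta\,\mathbb E\Pi_{t-1}$. Moreover, $\Pi_0=(q/\zeta)^N\ge q^N$ and $\Pi_T\le1$. Hence, with probability at least $q^N\zeta^T$, every plant ends with $j_i\ge1$.

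*Growth over an epoch.* Each slot reduces at most one $\varrho$, by the factor $\delta$. On the event just described, $\prod_i|w_T^i|\ge\delta^T\prod_i|w_0^i|$. Since $|z_T|\ge\lambda^T|w_T|/\|S^T\|$, we obtain

$$\mathbb E\prod_i|z_T^i|^{2/N}\ \ge\ \frac{q^N\,\delta^{2T/N}\,(\zeta\lambda^2)^T}{\|S^T\|^2}\ \prod_i|z_0^i|^{2/N}.\tag{20}$$

Take $T=N^2$. Because $\|S^T\|=O(T^{n-1})$, the logarithm of the factor in (20) is

$$N^2\ln(\zeta\lambda^2)-O(N\ln N),$$

which is positive for all large $N$. Inequality (20) holds conditionally on any history, so it can be iterated over epochs. If all initial states are nonzero, the expected geometric mean diverges. By the inequality of arithmetic and geometric means, so does $\sum_i\mathbb E|z^i|^2$.

*The last assertion.* Let $\lambda^2=1+1/m$. Since $n<2m$, we have $q_{\rm ded}=(1+1/m)^{-n}>e^{-2}$.

If $q>2/(n+3)$, then $q>1/(m+1)$, so $s=p\lambda^2<1$. Using $q\lambda^2=1/m+1-s$, the left side of (18) equals

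$$\frac1m\sum_{j=0}^{m-1}s^j+1-s^m>1.\qquad∎$$
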